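# Performance Guarantees with Constraints Sampled from Evolving Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers obtain a rule and its performance guarantee from a convex program with one constraint per possible instance. Implementations keep only the constraints of observed instances. For evolving tasks, it is known how much preceding tasks help to estimate the objective of this program, but not how much they help to supply its constraints. This paper answers that question for convex programs with a fixed objective and $d$ variables, given $k$ tasks of $n$ samples and zero-mean changes of any size.

If the changes are independent, the worst-case probability that a new instance violates the solution is of order $\min\{1,d/n,d^2/(nk)\}$. If they are only martingale differences, it is of order $(\log k)^{d-1}/(nk)$ for fixed $d$, and preceding tasks give more than a constant-factor gain only beyond the threshold $k=e^{(1+o(1))d}$. For $n=1$, the martingale value is within a factor $\sqrt{12d}$ of the probability that a random permutation of $k+1$ elements has at most $d$ cycles. We derive guarantees for the classifiers actually computed and show that the exponential barrier occurs for minimax risk classifiers and hard-margin support vector machines.

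## 1 Introduction

Concept drift adaptation and continual learning deal with sequences of classification tasks whose distributions change over time. Álvarez, Mazuelas, and Lozano (2025) model these distributions as a random walk with independent zero-mean changes. They track the expectation of a feature mapping by Kalman recursions and quantify the resulting effective sample size (ESS). The tracked vector determines the objective of a convex program. Its solution is a minimax risk classifier (MRC), and its value is a performance guarantee.

The program also has a constraint for every instance, so in practice it is solved over observed instances. The computed guarantee is then reliable to the extent that new instances satisfy the omitted constraints. This raises a second ESS question: *how many instances of the current task are the constraints of the preceding tasks worth?*

The answer separates two assumptions that the Kalman recursions treat alike. Their linear optimality needs only uncorrelated zero-mean changes, so it extends from random walks to martingales. For the constraints, that extension raises the number of tasks required from polynomial to exponential in the dimension.

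**Related work:** For $N$ i.i.d. constraints and $d$ variables, the expected violation probability is at most $d/(N+1)$ (Gärtner and Welzl, 2001; Calafiore and Campi, 2005), and exact laws are available (Campi and Garatti, 2008; Calafiore, 2026). Mazuelas et al. (2023) justify reduced sets of instances for single-task MRCs. These arguments use the symmetry of the sample, which evolving tasks lack.

Extensions to changing distributions require a bound on the change (Erdoğan and Iyengar, 2006; Yan et al., 2022; Vertovec et al., 2024), while Lauer (2023) considers stationary sequences. We assume neither. The instances in our setting are conditionally identically distributed in the sense of Berti et al. (2004), who establish limit theorems for such sequences. We know of no earlier result showing that their violation probability even tends to zero uniformly over convex programs.

**Our contribution:** The paper determines how constraints transfer across tasks with zero-mean changes of unrestricted size. The results are as follows.

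- We characterize the worst-case violation probability under martingale changes, including its exact order for fixed dimension and its exponential threshold.
- We determine this probability up to universal constants under independent changes.
- We give performance guarantees for MRCs that use the instances of preceding tasks. We also construct problems where the computed guarantee fails for exponentially many tasks although the mean vector is known exactly.

Section 2 sets up the problem, Section 3 gives the ESSs, and Section 4 applies them to MRCs. Section 5 concludes, and the appendices contain the longer proofs.

## 2 Preliminaries

This section defines the two models of evolution, the sampled programs, and their relation to MRCs.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Absolute values and the inequalities $\succeq,\succ$ act on each component, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

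### 2.1 Problem Formulation

Tasks have random distributions $p_1,\dots,p_k$ on $\mathcal X\times\mathcal Y$, with $\mathcal X$ standard Borel and $\mathcal Y$ finite. The same symbols denote their marginals on $\mathcal X$. Given the distributions, each task independently provides $n$ i.i.d. samples. We list the instances in order as $x_1,\dots,x_{nk}$. The assumption of Álvarez et al. (2025) is

$$p_1,\ p_2-p_1,\ p_3-p_2,\dots\text{ are independent, and the changes have mean zero.}\tag{Evo-A}$$

It implies

$$\mathbb E\{p_{j+1}\mid p_1,\dots,p_j\}=p_j.\tag{Mart-A}$$

The difference is substantial. Lemma 9 shows that under (Evo-A) the total variation distances between consecutive tasks sum to at most one. Under (Mart-A), each of these distances can be close to one.

A *program with $d$ variables* consists of a closed convex set $\Theta\subseteq\mathbb R^d$, a convex function $f:\mathbb R^d\to\mathbb R$, and closed convex sets $\mathcal C(x)$ depending measurably on $x$. We assume that some point of $\Theta$ belongs to all the sets $\mathcal C(x)$. For a set of indices $\mathcal J$, let $\theta(\mathcal J)$ be the minimum-norm solution of

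$$\min_{\theta\in\Theta} f(\theta)\quad\text{subject to}\quad\theta\in\mathcal C(x_s),\ \ s\in\mathcal J.\tag{1}$$

The *violation probability* is

$$V=p_k\{x:\theta([nk])\notin\mathcal C(x)\}.$$

If (1) has no solution, nothing is output and we set $V=0$. Under either assumption, replacing $p_k$ in this definition by the distribution of a later task does not change $\mathbb EV$.

Let $v_{\rm E}(d,n,k)$ and $v_{\rm M}(d,n,k)$ be the suprema of $\mathbb EV$ over all programs and all sequences satisfying (Evo-A) and (Mart-A), respectively. The worst-case value for a single task is

$$v_0=\min\{1,d/(n+1)\}.$$

By comparison with the i.i.d. bound, we call $d/v_{\rm E}$ and $d/v_{\rm M}$ the ESSs of the constraints.

### 2.2 Minimax risk classifiers

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ satisfy $\|\Phi\|_\infty\le M$, and write $\tau_j^\infty=\mathbb E_{p_j}\Phi$. Given a mean vector $\tau$, a confidence vector $\lambda\succeq0$, and a set of instances $\mathcal S$, the MRC solves

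$$\widehat R=\min_{\mu,\nu}\ 1-\tau^\top\mu+\nu+\lambda^\top|\mu|\quad\text{subject to}\quad c_x:=\sum_{y}\big(\Phi(x,y)^\top\mu-\nu\big)_+\le1,\ \ x\in\mathcal S.\tag{2}$$

Its rule is $h(y|x)=(\Phi(x,y)^\top\mu-\nu)_+/c_x$, taken to be uniform if $c_x=0$.

For $\mathcal S=\mathcal X$, this is the program of Álvarez et al. (2025), with $\nu$ in place of their $\varphi(\mu)$, and $\widehat R$ is the minimax risk. For observed instances, it is a program of the form (1) with $d=m+1$ and common feasible point $(\mu,\nu)=0$.

## 3 Effective sample sizes of the constraints

This section bounds the violation probability from both sides, first for martingale changes and then for independent changes.

### 3.1 Effective sample sizes with martingale changes

The first result covers one sample per task. Let $Z_N$ be the number of cycles of a uniformly random permutation of $N$ elements.

**Theorem 1.** *For all $d,k\ge1$,*

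$$\mathbb P\{Z_{k+1}\le d\}\ \le\ v_{\rm M}(d,1,k)\ \le\ \sqrt{12d}\;\mathbb P\{Z_{k+1}\le d\}.$$

*Proof.* See Appendices B and C. ∎

Permutations arise because the decisive constraints can accumulate near the present. For i.i.d. data, their indices are spread uniformly. In the lower bound, the first index is uniform, the second is uniform among the later indices, and so on. The upper bound shows that no martingale is substantially worse.

The next result gives explicit bounds for any sample size.

**Theorem 2.** *For all $d,n,k\ge1$, we have $v_{\rm M}\le v_0$ and*

$$v_{\rm M}\ge v_0\Big(1-\frac{1+\log k}{d}\Big),\qquad v_{\rm M}\ge\frac1{nk+1}\sum_{2\le l_1<\dots<l_{d-1}\le k}\frac1{l_1\cdots l_{d-1}}.\tag{3}$$

*For $d=1$, $v_{\rm M}=1/(nk+1)$. For $d\ge2$ and $\log k\ge d-1$,*

$$v_{\rm M}\le v_0\,\frac3k\Big(\frac{e\log k}{d-1}\Big)^{d-1}.\tag{4}$$

*Proof.* See Appendices B and C. ∎

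Theorem 2 has two consequences. For fixed $d$ and $k\to\infty$, the sum in (3) is asymptotic to $(\log k)^{d-1}/(d-1)!$. The ESS is therefore of order $nk/(\log k)^{d-1}$, however large the changes are.

However, this regime starts late. Fix $\epsilon>0$ and let $d\to\infty$. Uniformly in $n$,

$$\frac{v_{\rm M}}{v_0}\ge\epsilon-o(1)\ \text{ if }k\le e^{(1-\epsilon)d},\qquad\quad\frac{v_{\rm M}}{v_0}\to0\ \text{ if }k\ge e^{(1+\epsilon)d}.$$

### 3.2 Effective sample sizes with independent changes

Independence removes both the logarithms and the exponential threshold.

**Theorem 3.** *For all $d,n,k\ge1$,*

$$\frac1{30}\min\Big\{v_0,\frac{d^2}{nk}\Big\}\ \le\ v_{\rm E}(d,n,k)\ \le\ \min\Big\{v_0,\frac{12d^2}{nk}\Big\}.$$

*Proof.* See Appendix D. ∎

Thus independent changes cost at most a factor of order $d$ relative to $nk$ i.i.d. constraints. For $d=100$, $n=1$, and $k=10^9$, the theorems give $v_{\rm E}\le0.00012$ and $v_{\rm M}\ge0.78$.

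## 4 Performance guarantees with sampled instances

This section turns the preceding bounds into guarantees for MRCs and shows that the exponential barrier affects their classification error.

The following result computes the objective from earlier tasks and takes the constraints from the last $b$ tasks. Let $R(h)$ denote the error probability on task $k$.

**Theorem 4.** *Let $\tau$ and $\lambda$ be any functions of the samples of tasks $1,\dots,k-b$, and let $\mathcal S$ consist of the instances of tasks $k-b+1,\dots,k$. Put $v=v_{\rm E}(m+1,n,b)$ under (Evo-A) and $v=v_{\rm M}(m+1,n,b)$ under (Mart-A). With probability at least $1-\delta$, if (2) has a solution, its minimum-norm solution satisfies*

$$R(h)\le\widehat R+\big(|\tau_k^\infty-\tau|-\lambda\big)^\top|\mu|+\big(1+2M\|\mu\|_1\big)\frac v\delta.$$

*Proof.* If $c_x\le1$, then $h(y|x)\ge\Phi(x,y)^\top\mu-\nu$. Any one constraint gives $\nu\ge-1-M\|\mu\|_1$, so $\Phi(x,y)^\top\mu-\nu\le1+2M\|\mu\|_1$ for every $(x,y)$. Hence

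$$R(h)\le1-(\tau_k^\infty)^\top\mu+\nu+(1+2M\|\mu\|_1)V.$$

The first three terms sum to at most $\widehat R+(|\tau_k^\infty-\tau|-\lambda)^\top|\mu|$.

Condition on the first $k-b$ distributions and their samples. The objective is then fixed, and the remaining tasks satisfy the same assumption. Thus $\mathbb EV\le v$, and Markov's inequality concludes. ∎

The first two terms are the guarantee of Álvarez et al. (2025), and the third accounts for the omitted instances. Their prediction recursion supplies suitable $\tau$ and $\lambda$ by adding $b$ expected quadratic changes to the mean squared error.

**The role of the lag.** Theorem 4 does not cover mean vectors updated with the instances in $\mathcal S$. For general programs, such an extension is false even under (Evo-A).

Take $n=1$. Let $p_1,\dots,p_{k-2}$ be uniform on $[0,1]$, and let $p_{k-1}=p_k$ be uniform on one of $\Gamma$ equal subintervals, chosen uniformly. Put

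$$\mathcal C(x)=\{\theta:\theta_2\ge2x\theta_1-x^2\},\qquad f(\theta)=\theta_2-(x_{k-1}+x_k)\theta_1.$$

If no earlier instance lies between $x_{k-1}$ and $x_k$, the solution is $((x_{k-1}+x_k)/2,\ x_{k-1}x_k)$. It is violated exactly by the points between those two instances. Hence $\mathbb EV\to1/3$ as $\Gamma\to\infty$, for every $k\ge3$.

The next result shows that the computed value $\widehat R$ can be misleading even when the mean vector is exact.

**Theorem 5.** *There are finite problems satisfying (Mart-A), with zero Bayes risk and $\tau_1^\infty=\dots=\tau_k^\infty=\tau$, for which the MRC that uses all $nk$ instances behaves as follows.*

1. *For any $m\ge2$, $n$, $k$, and $\epsilon>0$, there is such a problem and a vector $\lambda\succ0$ with $\widehat R\le\epsilon$ always, while $\mathbb ER(h)+\epsilon$ is at least the lower bounds of Theorems 1 and 2 with $d=m-1$. For $n=1$, this reads*
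$$\mathbb ER(h)\ge\mathbb P\{Z_{k+1}\le m-1\}-\epsilon.$$
2. *For $n=1$ and every sufficiently large $k$, there is such a problem with two labels, $m=6\lceil\log_2k\rceil+1$, and $\lambda=0$, in which $\widehat R=0$ always and $\mathbb ER(h)\ge1/30$. The parameter $\mu$ is that of a hard-margin support vector machine, whose expected error is also at least $1/30$.*

*Proof.* See Appendix E. ∎

For $n=1$ and $k\le e^{0.99m}$, the first part allows an error close to one with a computed guarantee close to zero as $m\to\infty$. Indeed, $Z_{k+1}$ has mean and variance $\log k+O(1)$. Both examples use general feature mappings rather than one-hot encodings, and the first uses many labels.

## 5 Conclusion

Constraints from preceding tasks generalize to the current task under zero-mean changes of any size. Independence of the changes determines whether this takes polynomially or exponentially many tasks in the worst case, although it does not affect the linear optimality of mean vector tracking. We leave open whether the factor $\sqrt{12d}$ in Theorem 1 can be removed.

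## Appendix A. Support constraints

Let $T=nk+1$ and let $x_T$ be a further sample from $p_k$. Then $\mathbb EV$ is the probability that $x_T$ violates $\theta([T-1])$.

For the upper bounds, we may assume that:

> (R) $\Theta$ is compact, $f$ is strictly convex, and for every $\theta$ and $j$, $p_j\{x:\theta\in\partial\mathcal C(x)\}=0$.

To see this, make three successive approximations. The last is a version of the perturbation of Campi and Garatti (2008).

1. Intersect $\Theta$ with a large ball. A solution, when it exists, is eventually unchanged.
2. Add $\epsilon\|\theta\|^2$ to $f$. As $\epsilon\to0$, the solution tends to the minimum-norm solution.
3. Attach an independent uniform $u\in[0,1]$ to each instance and use the constraint $\operatorname{dist}(\theta,\mathcal C(x))\le\epsilon u$. This preserves (Evo-A) and (Mart-A). As $\epsilon\to0$, the solution converges by compactness and uniqueness.

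Since $\mathcal C(x_T)$ is closed, a violation persists in every sufficiently close approximation. Fatou's lemma therefore transfers upper bounds back through the three steps.

Define the *support set*

$$\mathcal B(\mathcal J)=\{s\in\mathcal J:\theta(\mathcal J\setminus s)\notin\mathcal C(x_s)\}.$$

Its basic properties are standard (Calafiore and Campi, 2005).

**Lemma 6.** *Under (R), almost surely, the following hold for all $\mathcal J'\subseteq\mathcal J\subseteq[T]$.*

1. *An index $s\in\mathcal J$ is outside $\mathcal B(\mathcal J)$ if and only if $\theta(\mathcal J)\in\operatorname{int}\mathcal C(x_s)$.*
2. *$\theta(\mathcal J')=\theta(\mathcal J)$ if and only if $\mathcal B(\mathcal J)\subseteq\mathcal J'$. In that case $\mathcal B(\mathcal J')=\mathcal B(\mathcal J)$.*
3. *$|\mathcal B(\mathcal J)|\le d$.*

*Proof.* If $s\notin\mathcal B(\mathcal J)$, then $\theta(\mathcal J)=\theta(\mathcal J\setminus s)$. By conditional independence and (R), this point is not on $\partial\mathcal C(x_s)$. Conversely, constraints containing the solution in their interiors can all be dropped, because local minima of convex programs are global. This proves part 1 and the backward implication of part 2.

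If $\theta(\mathcal J')=\theta(\mathcal J)$, every intermediate set has the same solution, so $\mathcal B(\mathcal J)\subseteq\mathcal J'$. The support sets then coincide by part 1.

Finally, the convex set $\{\theta\in\Theta:f(\theta)<f(\theta(\mathcal J))\}$ and the sets $\mathcal C(x_s)$, $s\in\mathcal J$, have empty intersection. By Helly's theorem, so do at most $d+1$ of them. These include the first set, since the others share a point. Thus at most $d$ constraints determine the solution, and part 2 gives part 3. ∎

Put $\mathcal B=\mathcal B([T])$ and $t=n(k-1)$. The last $n+1$ instances are exchangeable given the others, so

$$\mathbb EV=\mathbb P\{T\in\mathcal B\}=\frac{\mathbb E|\mathcal B\setminus[t]|}{n+1}\le v_0.\tag{5}$$

## Appendix B. Proof of the upper bounds in Theorems 1 and 2

The main step shows that a support set reaching the last task is unlikely to avoid many recent indices.

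**Lemma 7.** *Under (Mart-A) and (R), every fixed $\mathcal A\subseteq[t]$ satisfies*

$$\mathbb P\{\mathcal B\cap\mathcal A=\emptyset,\ \mathcal B\not\subseteq[t]\}\le\prod_{s\in\mathcal A}\frac{T-s}{T-s+1}.$$

*Proof.* Let $q_s$ be the task distribution that generates $x_s$, and let $\mathcal G_s=\sigma(q_1,\dots,q_s,x_1,\dots,x_{s-1})$. Given $\mathcal G_s$, the instance $x_s$ has law $q_s$ and is independent of $(q_r,x_r)_{r>s}$. Moreover, $\mathbb E\{q_{s+1}\mid\mathcal G_s\}=q_s$. We use regular conditional laws and completed $\sigma$-fields.

Put $\mathcal K=[T]\setminus\mathcal A$, $\theta^*=\theta(\mathcal K)$, $f^*=f(\theta^*)$, and $\theta'=\theta(\mathcal K\cap[t])$. Define

$$\mathcal E_s=\big\{\theta^*\ne\theta',\ \ \theta^*\in\operatorname{int}\mathcal C(x_r)\text{ for all }r\in\mathcal A,\ r\ge s\big\},\qquad\kappa_s=\prod_{r\in\mathcal A,\,r\ge s}\frac{T-r}{T-r+1}.$$

By Lemma 6, the event in the statement is contained in $\mathcal E_1$. Also define

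$$\Theta_s=\Theta\cap\bigcap_{r\in\mathcal K,\,r<s}\mathcal C(x_r),\qquad g_s(\theta)=q_s\{x:\theta\in\mathcal C(x)\},$$

$$G_s(u)=\sup\{g_s(\theta):\theta\in\Theta_s,\ f(\theta)\le u\},$$

with $\sup\emptyset=0$. The function $G_s$ is nondecreasing. We prove by backward induction that, for every $u$,

$$\mathbb P\{\mathcal E_s,\ f^*>u\mid\mathcal G_s\}\le\kappa_s\big(1-G_s(u)^{T-s+1}\big).\tag{6}$$

Taking $s=1$ and $u<\min_\Theta f$ then proves the lemma.

*Base case.* Let $\theta\in\Theta_T$ have $f(\theta)\le u$. The event $f^*>u$ requires $\theta\notin\mathcal C(x_T)$. Optimizing over $\theta$ gives (6) for $s=T$.

Now let $s<T$ and write $l=T-s\ge1$.

*Step with $s\in\mathcal K$.* Here $\mathcal E_s=\mathcal E_{s+1}$ and $\kappa_s=\kappa_{s+1}$. For $\theta\in\Theta_s$ with $f(\theta)\le u$,

$$G_{s+1}(u)\ge\mathbb I\{\theta\in\mathcal C(x_s)\}\,g_{s+1}(\theta).$$

Conditional independence and Jensen's inequality give $\mathbb E\{G_{s+1}(u)^l\mid\mathcal G_s\}\ge g_s(\theta)^{l+1}$. Take the supremum over $\theta$ and average the induction hypothesis to obtain (6).

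*Step with $s\in\mathcal A$.* Here $\Theta_{s+1}=\Theta_s$, so Jensen's inequality gives $\mathbb E\{G_{s+1}(u)^l\mid\mathcal G_s\}\ge G_s(u)^l$. Therefore

$$\mathbb P\{\mathcal E_{s+1},\ f^*>u\mid\mathcal G_s\}\le\kappa_{s+1}\big(1-G_s(u)^l\big).\tag{7}$$

Since $s\le t$, both $\theta'$ and $\theta^*$ belong to $\Theta_s$. On $\mathcal E_{s+1}$ they differ, so $f(\theta')<f^*$ by uniqueness. The points of the segment from $\theta'$ to $\theta^*$, other than $\theta^*$, lie in $\Theta_s$ and have value below $f^*$. Letting them tend to $\theta^*$ and using Fatou's lemma gives

$$q_s\{x:\theta^*\in\operatorname{int}\mathcal C(x)\}\le G_s(f^*-),$$

where the right side is a left limit. Neither $\theta^*$ nor $\mathcal E_{s+1}$ involves $x_s$. Integrating over $x_s$ yields

$$\mathbb P\{\mathcal E_s,\ f^*>u\mid\mathcal G_s\}\le\int_0^1\mathbb P\{\mathcal E_{s+1},\ f^*>u,\ G_s(f^*-)>w\mid\mathcal G_s\}\,dw.$$

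The event $\{f^*>u,\ G_s(f^*-)>w\}$ is the union of the nested events $\{f^*>u'\}$ over rational $u'>u$ with $G_s(u')>w$. By (7), the integral is at most

$$\kappa_{s+1}\int_0^1\big(1-\max\{w,G_s(u)\}^l\big)\,dw=\kappa_{s+1}\frac l{l+1}\big(1-G_s(u)^{l+1}\big).$$

This is (6). ∎

**A generating function bound.** Let $\xi=\sum_{l=n+2}^{nk+1}\beta_l$, where the $\beta_l$ are independent Bernoulli variables with means $1/l$. Fix $z\in(0,1]$. Apply Lemma 7 to a random $\mathcal A$ that contains each index in $[t]$ independently with probability $1-z$. Averaging gives

$$\mathbb E\big\{z^{|\mathcal B\cap[t]|}\,\mathbb I\{\mathcal B\not\subseteq[t]\}\big\}\le\prod_{l=n+2}^{nk+1}\Big(1-\frac{1-z}l\Big)=\mathbb Ez^\xi.$$

If $|\mathcal B\setminus[t]|\ge i$, then $|\mathcal B\cap[t]|\le d-i$. Hence (5) implies

$$\mathbb EV\le\frac1{n+1}\sum_{i=1}^{\min\{d,n+1\}}\ \inf_{0<z\le1}z^{i-d}\,\mathbb Ez^\xi.\tag{8}$$

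**Theorem 2.** For $d=1$, let $z\to0$ and use $\mathbb P\{\xi=0\}=(n+1)/(nk+1)$. For $d\ge2$, note that

$$\mathbb E\xi\ge\log\frac{nk+2}{n+2}\ge\log\frac k3,\qquad\text{so}\qquad\mathbb Ez^\xi\le e^{-(1-z)\mathbb E\xi}\le3k^{z-1}.$$

Using $z^{i-d}\le z^{1-d}$ and $z=(d-1)/\log k$ in (8) proves (4).

**Theorem 1.** We use two facts about sums of independent Bernoulli variables. They have a median between the floor and the ceiling of their mean (Jogdeo and Samuels, 1968). If their mean is an integer, it is a mode (Darroch, 1964).

We claim that for integers $0\le r\le d-1$,

$$\inf_{0<z\le1}z^{-r}\mathbb Ez^\xi\le\sqrt{12d}\;\mathbb P\{\xi\le r\}.\tag{9}$$

For $r=0$, let $z\to0$. For $r\ge\mathbb E\xi$, take $z=1$ and use the median fact.

Otherwise, choose $z$ so that the tilted law $z^a\mathbb P\{\xi=a\}/\mathbb Ez^\xi$ has mean $r$. This is again the law of a Bernoulli sum, so it has mode $r$ and variance at most $r$. Let $\pi$ be its mass at $r$. Adding an independent uniform variable on $[-1/2,1/2]$ gives a density bounded by $\pi$, and any such density has variance at least $1/(12\pi^2)$. Thus $\pi\ge(1+12r)^{-1/2}$. Since $z^{-r}\mathbb Ez^\xi=\mathbb P\{\xi=r\}/\pi$, (9) follows.

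For $n=1$, the classical representation of the cycle count states that $Z_{k+1}$ has the law of $1+\beta_2+\xi$. Therefore

$$\mathbb P\{Z_{k+1}\le d\}=\tfrac12\big(\mathbb P\{\xi\le d-1\}+\mathbb P\{\xi\le d-2\}\big),$$

and (8) and (9) give the upper bound. ∎

## Appendix C. Proof of the lower bounds in Theorems 1 and 2

The construction makes each variable restart the choice of the next. Nested restarts also appear in lower bounds for randomized pivoting (Milatz, 2018).

A *selection rule* of length $d$ on a finite set $\mathcal X$ assigns a linear order on $\mathcal X$ to every sequence of fewer than $d$ instances. Applied to a nonempty $\mathcal S\subseteq\mathcal X$, it makes $d$ choices. Each choice is the top element of $\mathcal S$ in the order assigned to the previous choices.

**Lemma 8.** *For every selection rule of length $d$, there is a program with $\Theta=\mathbb R_+^d$, polyhedral constraints, and objective $c^\top\theta$ with $c\succ0$, that has a unique solution for every nonempty $\mathcal S$. If $x\notin\mathcal S$ is selected from $\mathcal S\cup\{x\}$, then $x$ violates the solution for $\mathcal S$.*

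*Proof.* We encode sequences of length $i$ injectively by vectors in $\mathbb N^i$. Suppose a sequence has code $w$ and its order assigns ranks $\mathrm{rk}_w(x)\in[|\mathcal X|]$, with the top element ranked highest. Its extension by $x$ receives the code

$$\big(w,\ \mathrm{rk}_w(x)+|\mathcal X|\,\|w\|^2\big).$$

Let $\mathcal C(x)$ be defined by

$$\theta_i\ge\mathrm{rk}_w(x)+|\mathcal X|\big(2w^\top\theta_{<i}-\|w\|^2\big)$$

for all $i\in[d]$ and all codes $w$ of length $i-1$.

If $\theta_{<i}$ is a code, the right side is largest at $w=\theta_{<i}$, because distinct codes are at distance at least one. By induction on $i$, the lexicographically smallest feasible point for $\mathcal S$ is the code of the sequence selected from $\mathcal S$. The case $\mathcal S=\mathcal X$ provides a common feasible point.

There are finitely many sets $\mathcal S$, and each feasible polyhedron has finitely many vertices. Thus, for small $\epsilon$, these lexicographic minima are the unique minimizers of $\sum_i\epsilon^i\theta_i$. If a new instance is selected, the solution changes, so that instance violated the previous solution. ∎

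**The tasks.** An instance consists of an *address* in $[\Gamma]^k$ and a *mark* in $[\Gamma]$. Draw $\omega$ uniformly from $[\Gamma]^k$. Let $p_j$ be uniform on the instances whose address starts with $\omega_1,\dots,\omega_{j-1}$. This sequence satisfies (Mart-A).

As $\Gamma\to\infty$, with probability tending to one:

- the $T$ marks are distinct;
- any two sampled instances from tasks $j\le j'$ have addresses with a common prefix of length exactly $j-1$.

**The rule.** First select the highest mark. Afterwards, among unselected instances, maximize the length of the common prefix with the last selected address, and then maximize the mark. Complete the orders arbitrarily.

On the event above, a choice from task $j$ is followed by the unselected instance of highest mark in tasks $j,\dots,k$, as long as one remains. The rule therefore first selects those instances of tasks $j<k$ whose marks exceed all marks in later tasks. Let $\xi'$ be their number. It then selects the $n+1$ instances of task $k$, stopping after $d$ choices in total.

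Lemma 8, exchangeability within task $k$, and the limit $\Gamma\to\infty$ give

$$v_{\rm M}\ge\frac{\mathbb E\min\{n+1,(d-\xi')_+\}}{n+1},\tag{10}$$

where the marks are in uniformly random order.

**The count.** Write $\xi'=\sum_{j=1}^{k-1}\xi'_j$, where $\xi'_j$ counts the marks of task $k-j$ that exceed all $nj+1$ later marks. These variables are independent, because the interleaving of one task's marks with the later marks is independent of the order among the later marks. Directly,

$$\mathbb E\xi'_j=\frac n{nj+2},\qquad\mathbb P\{\xi'_j=0\}=\frac{nj+1}{n(j+1)+1},\qquad\frac{\mathbb P\{\xi'_j=1\}}{\mathbb P\{\xi'_j=0\}}=\frac1{j+1}.$$

For $n=1$, $\xi'$ has the law of $\xi$, so (10) equals $\mathbb P\{Z_{k+1}\le d\}$. This proves the lower bound in Theorem 1.

For any $n$, the minimum in (10) is at least $\min\{n+1,d\}(1-\xi'/d)$, and $\mathbb E\xi'\le1+\log k$. This proves the first bound in (3). For the second, keep only the outcomes in which $d-1$ of the $\xi'_j$ equal one and the others vanish, and use $\prod_j\mathbb P\{\xi'_j=0\}=(n+1)/(nk+1)$. ∎

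## Appendix D. Proof of Theorem 3

We first show that independent changes act on separate shares of the probability mass.

**Lemma 9.** *Assume (Evo-A) and condition on $p_1$. There are deterministic weights $a_i\ge0$ summing to one and independent random distributions $Q_i$, with means $\bar Q_i$, such that*

$$p_j=\sum_{i\le j}a_iQ_i+\sum_{j<i\le k}a_i\bar Q_i,\qquad j\in[k].$$

*Proof.* For $i\ge2$, put $\varepsilon_i=p_i-p_{i-1}$ and $\phi_i(E)=\operatorname{ess\,sup}(-\varepsilon_i(E))\ge0$. Independence and $p_k(E)\ge0$ give $\sum_i\phi_i(E)\le p_1(E)$.

Let $m_i(E)$ be the supremum of $\sum_r\phi_i(E_r)$ over finite measurable partitions of $E$. Since $\phi_i$ is subadditive, these sums increase under refinement. Hence $m_i$ is finitely additive and $\sum_im_i\le p_1$, which also makes each $m_i$ countably additive.

Almost surely, $m_i+\varepsilon_i$ is nonnegative on a countable generating algebra, so it is a nonnegative measure. Put $m_1=p_1-\sum_{i\ge2}m_i$ and $\varepsilon_1=0$. Take $a_i=m_i(\mathcal X)$ and $Q_i=(m_i+\varepsilon_i)/a_i$, omitting components of weight zero. ∎

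**Upper bound.** Assume (R). By (5), it remains to prove $\mathbb EV\le12d^2/N$ for $N=nk\ge12d^2$.

Generate each $x_s$ by first drawing an independent component $I_s$ with law $(a_i)$. Let $\mathcal L_i\subseteq[N]$ be the indices in tasks $i,\dots,k$, and put $\Lambda_i=\{s\in\mathcal L_i:I_s=i\}$. For a distribution $Q$, write

$$Q\langle\mathcal J\rangle=Q\{x:\theta(\mathcal J)\notin\mathcal C(x)\}.$$

Then $V=\sum_iV_i$, where $V_i=a_iQ_i\langle[N]\rangle$. Set $L=\lfloor N/(4d)\rfloor$. Call $i$ *old* if $|\mathcal L_i|>L$ and *recent* otherwise.

*Old components.* For $s\in\mathcal L_i$,

$$\mathbb P\{I_s=i,\ s\in\mathcal B([N])\}=\mathbb E\{a_iQ_i\langle[N]\setminus s\rangle\}\ge\mathbb E\{V_i\,\mathbb I\{s\notin\mathcal B([N])\}\}.\tag{11}$$

Summing over $s\in\mathcal L_i$ and old $i$ gives

$$\sum_{i\text{ old}}\mathbb EV_i\le\frac d{L+1-d}\le\frac{6d^2}N.\tag{12}$$

*Recent components.* For $[N-L]\subseteq\mathcal J\subseteq[N]$, define

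$$W_i(\mathcal J)=\mathbb E\{a_i\bar Q_i\langle\mathcal J\setminus\Lambda_i\rangle\},\qquad W^*=\max_{\mathcal J}\sum_{i\text{ recent}}W_i(\mathcal J).$$

The distribution $Q_i$ is independent of the component labels and of the instances indexed by $[N]\setminus\Lambda_i$. Condition on these, with $I_T=i$. The remaining $|\Lambda_i|+1$ instances are exchangeable and have marginal law $\bar Q_i$.

At most $d$ of them belong to $\mathcal B$, and none does unless one violates $\theta([N]\setminus\Lambda_i)$. Exchangeability and a union bound therefore give

$$\mathbb EV_i\le d\,W_i([N]).\tag{13}$$

Next apply the argument of (11) to $\mathcal J\setminus\Lambda_i$ and the indices $s\le N-L$, where component $i$ has law $\bar Q_i$. Together with Lemma 6, this yields

$$\begin{aligned}(N-L-d)W_i(\mathcal J)&\le\mathbb E\,|\{s\in\mathcal B(\mathcal J\setminus\Lambda_i):I_s=i\}|\\&\le\mathbb E\,|\{s\in\mathcal B(\mathcal J):I_s=i\}|+d\,\mathbb P\{\mathcal B(\mathcal J)\cap\Lambda_i\ne\emptyset\}.\end{aligned}$$

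The last event requires some $s\in\mathcal J\cap\mathcal L_i$ to have $I_s=i$ and to violate $\theta((\mathcal J\setminus s)\setminus\Lambda_i)$. That solution is independent of $(I_s,Q_i)$. Hence

$$\mathbb P\{\mathcal B(\mathcal J)\cap\Lambda_i\ne\emptyset\}\le\sum_{s\in\mathcal J,\ s>N-L}W_i(\mathcal J\setminus s).$$

Sum over recent $i$ and maximize over $\mathcal J$ to obtain

$$(N-L-d)W^*\le d+dLW^*.$$

Since $(d+1)L\le N/2$ and $d\le N/12$, we get $W^*\le12d/(5N)$. With (12) and (13), this gives $\mathbb EV\le12d^2/N$.

**Lower bound.** For $d=1$, selecting the highest of i.i.d. continuous marks gives $1/(nk+1)$.

For $d\ge2$, put $r=\lfloor d/2\rfloor$ and $b=\lceil k/r\rceil$. An instance has an address and an independent uniform mark, both in $[\Gamma]$. Addresses are uniform in the first $k-b$ tasks. In the last $b$ tasks, they all equal one uniformly drawn value. This satisfies (Evo-A).

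Select the $r$ highest marks. Then select $r$ further instances, preferring unselected ones that share an address with a selected instance. If $d$ is odd, the last choice is arbitrary.

Including $x_T$, the last $b$ tasks provide $nb+1\ge T/r$ instances. In the limit $\Gamma\to\infty$, one of them is among the $r$ highest marks with probability at least $1-1/e$. In that case, at least $\min\{r,nb+1\}$ of them are selected. By exchangeability and Lemma 8,

$$v_{\rm E}\ge(1-1/e)\min\Big\{1,\frac r{nk/r+2n}\Big\}\ge\frac1{30}\min\Big\{1,\frac dn,\frac{d^2}{nk}\Big\},$$

where the last step uses $r\ge d/3$. ∎

## Appendix E. Proof of Theorem 5

In both parts the true label is always $1$ and $\Phi(x,1)=0$. Thus $\tau=0$ is exact for every task. The constraints of (2) force $\nu\ge-1$. At $\nu=-1$, they state that

$$\Phi(x,y)^\top\mu\le-1\qquad\text{for }x\in\mathcal S,\ y\ne1.\tag{14}$$

**Part 1.** Take the program of Appendix C with $d=m-1$ and large $\Gamma$. Write its inequalities as $a_{x,y}^\top\theta\ge b_{x,y}$, using one label $y\ne1$ per inequality. Include the inequalities $\theta\succeq0$ and $0\ge0$. For $\mu=(\mu_0,\theta)$, define

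$$\Phi(x,y)^\top\mu=-\mu_0-K(a_{x,y}^\top\theta-b_{x,y}\mu_0),\qquad\lambda=(\gamma,\gamma^2c).$$

On each orthant, (2) is a linear program with finitely many vertices. For fixed $K$ and small $\gamma$, it therefore minimizes $\nu$, $|\mu_0|$, and $c^\top|\theta|$ in that order. This gives $\nu=-1$, then $\mu_0=1$, and then the solution $\theta$ of the original program. In particular, $\widehat R\to0$ as $\gamma\to0$.

If $x$ violates $\theta$, some wrong label has $\Phi(x,y)^\top\mu-\nu\ge K\Delta$, where $\Delta>0$ is the smallest violation over the finitely many cases. Hence $h(1|x)\le1/(1+K\Delta)$. Choosing $\Gamma$ and $K$ large, and then $\gamma$ small, proves the claim.

**Part 2.** Let $r=2\lceil\log_2k\rceil$.

*Instances.* Use the addresses and their evolution from Appendix C. Each instance also has an independent uniform mark $U\in\{1+1/\Gamma,\dots,2\}$ and an independent *type*. Type $0$ has probability $1/2$, and each of the types $1,\dots,r$ has probability $1/(2r)$. An address $(c_1,\dots,c_k)$ has location $\zeta=\sum_jc_j\rho^j$, which lies in $[0,1]$ for small $\rho$.

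Consider the event that the two properties in Appendix C hold and every type occurs in training. For large $k$ and then large $\Gamma$, its probability is at least $0.999$. We work on this event.

Put $\zeta_0=1$. For sufficiently small $\rho$ and every $a\in\{0,\dots,k\}$, increasing values of $U_s(\zeta_s-\zeta_a)^2$ list the indices $s\ne a$ as follows:

$$\text{first all }s>a\text{ by increasing mark, then all }s<a\text{ from latest to earliest.}\tag{15}$$

Indeed, the differences $\zeta_s-\zeta_a$ for $s>a$ have a common nonzero leading term of order $\rho^a$. For $s<a$, the difference has order $\rho^s$.

*Features.* For small $\eta>0$ and $w\in\mathbb R^3$, put

$$\psi(\zeta)=(1,\eta\zeta,\eta\zeta^2),\qquad\ell_\zeta(w)=\zeta^2w^{(1)}-2\zeta w^{(2)}/\eta+w^{(3)}/\eta.$$

Then $\ell_\zeta(\psi(\zeta'))=(\zeta-\zeta')^2$. Write $\mu=(\mu_0,w_1,\dots,w_r)\in\mathbb R^{3r+1}$ and $w_0=\mu_0\psi(1)$. Define $g_x=0$ for type $0$, and for type $i\ge1$ define

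$$g_x(\mu)=\psi(\zeta)^\top w_i+\tfrac U4\ell_\zeta(w_{i-1})-\mu_0.$$

Set $\Phi(x,2)^\top\mu=-\mu_0-Kg_x(\mu)$.

The inequalities (14) hold for all instances if $\mu_0=1$ and the $w_i$ are successively taken to be large multiples of $(1,0,0)$. Thus $\widehat R=0$. The parameter $\mu$ minimizes the norm subject to (14), which is the hard-margin support vector machine. By rescaling the features, we may take the squared norm to be $\mu_0^2+\sum_i\gamma^i\|w_i\|^2$.

*The limit $\gamma\to0$.* Let $\Pi_i(\mu_0,w_{i-1})$ be the minimum-norm $w_i$ satisfying the training constraints of type $i$. It is continuous, since this system has fixed normals and is always feasible. The *greedy solution* takes $\mu_0=1$ and then successively $w_i=\Pi_i$. It does not depend on $K$.

The true solution converges to the greedy one. First, the type-$0$ constraint and comparison with the greedy solution give $1\le\mu_0\le1+O(\gamma)$. Suppose the blocks before $w_i$ converge. Replacing $w_i,\dots,w_r$ by their greedy completion cannot lower the objective. With the projection inequality, this gives

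$$\|w_i-\Pi_i\|^2\le\|w_i\|^2-\|\Pi_i\|^2=O(\gamma).$$

*The greedy solution.* Put $a_0=0$. Suppose $w_{i-1}=\alpha\psi(\zeta_{a_{i-1}})$ with $\alpha\in[1/4,1]$, as holds for $i=1$. The constraints of type $i$ read

$$\psi(\zeta_s)^\top w_i\ge H_s:=1-\tfrac\alpha4U_s(\zeta_s-\zeta_{a_{i-1}})^2\in[1/2,1].$$

Let $a_i$ maximize $H_s$ among training instances of type $i$. The minimum-norm solution of that single constraint is

$$w_i=H_{a_i}\psi(\zeta_{a_i})/\|\psi(\zeta_{a_i})\|^2.$$

It satisfies $|\psi(\zeta)^\top w_i-H_{a_i}|\le2\eta^2$ for all $\zeta\in[0,1]$.

The instance space is finite and $\alpha\ge1/4$, so nonzero gaps between the $H_s$ are bounded below independently of $\eta$. For small $\eta$, this $w_i$ therefore satisfies all training constraints of type $i$ and equals $\Pi_i$. Its coefficient lies in $[1/4,1]$, which continues the induction.

By (15), a test instance of type $i$ has $g_x<0$ whenever its mark is below those of all type-$i$ instances indexed in $(a_{i-1},k]$. Choose $K$ so that $Kg_x\le-100$ in all these finitely many cases, and then choose $\gamma$ small. On each such instance, the support vector machine errs and $h(1|x)\le1/100$.

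*The probability of violation.* It remains to study the indices $a_i$, which by (15) depend only on types and marks. In the limit $\Gamma\to\infty$, we may take the marks to be continuous.

The index $a_i$ has the smallest mark among type-$i$ indices in $(a_{i-1},k]$. If there is none, $a_i$ is the latest index of type $i$. To define the sequence outside the event above, put $a_i=0$ when type $i$ does not occur.

Let $N_i$ count the indices in $(a_i,k]$ whose type is outside $[i]$. Condition on the positions and marks of types $1,\dots,i$. Every other index independently has type $i+1$ with probability

$$\pi_i=\frac1{2r-i}\in\Big[\frac1{2r},\frac1r\Big].$$

If one of the $N_i$ indices has type $i+1$, then $a_{i+1}$ is uniform among those $N_i$ indices. Otherwise, $N_{i+1}-N_i$ is dominated by a geometric variable of mean $1/\pi_i$. Since $(1+u)e^{-u}\le1$,

$$\mathbb E\{N_{i+1}\mid N_i\}\le\frac{N_i}2+\Big(N_i+\frac1{\pi_i}\Big)e^{-\pi_iN_i}\le\frac{N_i}2+2r.$$

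Starting from $N_0=k$, we obtain $\mathbb EN_i\le k2^{-i}+4r\le5r$ for $i\ge r/2$. For these $i$, Jensen's inequality shows that a test instance of type $i+1$ has the required smallest mark with probability at least

$$\frac1{1+\pi_i\mathbb EN_i}\ge\frac16.$$

The types $r/2+1,\dots,r$ have total probability $1/4$. Both expected errors are therefore at least $0.99\,(1/24-0.002)>1/30$ for large $\Gamma$. ∎
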